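# Derivative-Free Optimization of Noisy Convex Functions: A Tight Quartic Bound Near the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many evaluations a deterministic method needs to minimize a convex function of $n$ variables nearly as accurately as noise allows. Suppose that function values carry errors of size at most $\epsilon_f$, and that the requested accuracy is $n^\theta\epsilon_f$. For every $2<\theta<3$, we show that the number of evaluations is of order $n^4$. With exact values it is known to be of order $n^2$. Both ends of this range are sharp: for $\theta<2$ no polynomial budget suffices, and for $\theta>3$ the cost falls to at most $n^{3.5}$. The upper bounds are attained by a variable metric finite difference method that requires neither smoothness nor an estimate of the noise.

## 1. Introduction

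Finite differences are among the most effective tools for minimizing a noisy function without derivatives. Berahas, Byrd and Nocedal [2] demonstrated this by combining them with noise estimation and quasi-Newton updating. They also proved linear convergence to a neighborhood of the solution of a smooth, strongly convex problem. When the differencing error is summed over the $n$ components of the gradient, the optimality gap in this neighborhood is of order $n\kappa\epsilon_f$, where $\kappa$ is the condition number and $\epsilon_f$ bounds the noise.

That analysis uses a fixed metric, and its authors observe that extending it to a variable metric would not improve the guarantee. Yet a change of variables can alter $\kappa$ arbitrarily without affecting the noise. One would expect a method that adapts its stencil to reach an accuracy that is independent of $\kappa$. We ask what such accuracy costs, and whether interpolation, direct search or any other deterministic strategy can obtain it more cheaply than finite differences.

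We first present a method that reaches accuracy $n^2\epsilon_f$ on every convex function in $n^4$ evaluations, up to logarithmic factors. Our main result is that *no deterministic method can do with fewer evaluations, even if it is allowed an error almost $n$ times larger*. If the tolerance is relaxed slightly further, the cost drops by a factor of at least $\sqrt n$. The exponent of the complexity is therefore a discontinuous function of the exponent of the noise level.

The paper has five sections. We close this one with a review of earlier work. Section 2 states the problem and the main theorem. Section 3 presents and analyzes the method, Section 4 proves the lower bounds, and Section 5 contains final remarks.

### 1.1 Background

With exact values, the deterministic method of Protasov [11] minimizes a convex function in $\tilde O(n^2)$ evaluations, where the tilde hides logarithmic factors. Kerger [6] proved a nearly matching lower bound, and Zhang, Zhang, Qi and Lin [17] proved one for randomized methods. These nearly quadratic bounds are the strongest published lower bounds we know of in the range of noise levels covered by our main result.

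Nemirovski and Yudin [8] gave a method of polynomial complexity that tolerates small errors. Later work has concentrated on randomized methods. Lee, Sidford and Vempala [7] need $\tilde O(n^2)$ evaluations when the noise is a sufficiently small inverse polynomial. Belloni et al. [1] reach accuracy $O(n\epsilon_f)$ in $\tilde O(n^{4.5})$ evaluations. The results of [9, 12, 14] identify noise levels at which polynomially many evaluations no longer suffice, but do not determine the cost near those levels. For noisy quasi-Newton methods and the choice of the differencing interval, see [13, 16].

We use several known ideas. The outer iteration of our method is the inscribed ellipsoid method [15]. Searching uphill for a point at which to cut, and restarting when the function grows quickly, are in the spirit of [3, 8]. Hiding the solution along a random direction is standard [12, 14], and the resisting oracle of [6] also keeps the slopes of affine pieces uncertain. Decomposing a measure through Gaussian observations of increasing precision is familiar from stochastic localization [4].

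## 2. Optimization of Noisy Convex Functions

We wish to minimize $\phi$ over $K_0=[-1,1]^n$, given the values of a function $f$ at points of $K_0$. We make the following assumptions.

- **A.1 (Convexity of $\phi$)** The function $\phi$ is convex and continuous on $K_0$, and $\max_{K_0}\phi-\phi^\star\le1$, where $\phi^\star=\min_{K_0}\phi$.
- **A.2 (Boundedness of the Noise)** $|f(x)-\phi(x)|\le\epsilon_f$ for all $x\in K_0$.

The noise is an arbitrary fixed function of $x$, so repeating an evaluation gives no information. A deterministic method may choose each point, and its output, as any function of the preceding values. Let $\mathcal N(n,\varepsilon,\epsilon_f)$ be the smallest number of evaluations with which such a method can guarantee an output $\hat x\in K_0$ satisfying $\phi(\hat x)-\phi^\star\le\varepsilon$.

**Theorem 2.1.** *Fix $b\ge2$ and $\theta>0$, and let $\varepsilon=n^{-b}$ and $\epsilon_f=n^{-\theta}\varepsilon$. There is a constant $C$ such that the following hold for all sufficiently large $n$.*

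*(a) If $2<\theta<3$, then*
$$\left\lfloor \frac{n^4}{\ln^{17}n}\right\rfloor\le\mathcal N(n,\varepsilon,\epsilon_f)\le Cn^4\ln^5n .$$

*(b) If $\theta>p+1$ for an integer $p\ge1$, then $\mathcal N(n,\varepsilon,\epsilon_f)\le Cn^{3+1/p}\ln^5n$.*

*(c) If $\theta<2$, then $\mathcal N(n,\varepsilon,\epsilon_f)\ge\lfloor n^{(\ln n)/5}\rfloor$.*

Part (a) is the main result, and the other two parts show that neither endpoint of its range can be moved. The theorem follows from Theorems 3.3 and 4.8 and Corollary 4.2. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 3. A Variable Metric Finite Difference Method

### 3.1 The Differencing Directions

The method maintains a polytope $K\subset K_0$. At each iteration it changes coordinates so that the ellipsoid of largest volume in $K$ is the unit ball $\mathcal B$. It then takes differences along the set $\mathcal U=\{u_i\}$ of outer unit normals of the facets that touch $\mathcal B$. By John's theorem [5], there are weights $c_i\ge0$ with
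$$\sum c_iu_iu_i^T=I,\qquad \sum c_iu_i=0,\qquad\sum c_i=n .$$

We need two consequences. Every $v$ equals $\sum c_i(u_i^Tv)u_i$, and $\sum c_i|u_i^Tv|\le\sqrt n\|v\|$. Hence
$$n^{-1/2}\mathcal B\subset\operatorname{conv}(\pm\mathcal U).\tag{3.1}$$
Next, for $x\in\mathcal B$ and $y\in K$, the numbers $\lambda_i=c_i(2-u_i^T(y-x))$ satisfy
$$\lambda_i\ge0,\qquad\sum\lambda_i=2n,\qquad\sum\lambda_iu_i=x-y.\tag{3.2}$$

The following lemma adapts the volume estimate of [15] to shallow cuts.

**Lemma 3.1.** *For any unit vector $z$, every ellipsoid in $K\cap\{y:z^Ty\le1/4\}$ has volume at most $0.94\operatorname{vol}\mathcal B$.*

*Proof.* Write the ellipsoid as $a+A\mathcal B$ with $A$ symmetric positive definite, and let $\alpha=z^TAz$. Summing the inequalities $u_i^Ta+u_i^TAu_i\le1$ with weights $c_i$ gives $\operatorname{tr}A\le n$. Hadamard's inequality in an orthonormal basis containing $z$, together with $t\le e^{t-1}$, yields $\det A\le\alpha e^{1-\alpha}$. This is less than $0.94$ if $\alpha\le2/3$.

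Now suppose that $\alpha>2/3$. Any facet inequality $w^Ty\le t$ of $K$ with $\|w\|=1$ has $t\ge1$ and $t-w^Ta\ge w^TAw$. Multiplying these gives
$$(t-w^Ta/2)^2\ge w^T(A+aa^T/4)w .$$
Thus $a/2+(A+aa^T/4)^{1/2}\mathcal B\subset K$, and maximality of $\mathcal B$ implies $\det A\le(1+a^TA^{-1}a/4)^{-1}$. Since $z^Ta\le1/4-\alpha$, we have $a^TA^{-1}a\ge(\alpha-1/4)^2/\alpha\ge25/96$. Again $\det A<0.94$. ∎

### 3.2 Specification of the Method

The inputs are a tolerance $\varepsilon\in(0,1]$ and an integer $p\ge1$. Define
$$m=\lceil\log_2(8/\varepsilon)\rceil+1,\qquad\rho_0=\frac1{4m},\qquad R=2\left(\frac{4\sqrt n}{\rho_0}\right)^{1/p},\qquad\tau=24\sqrt n\,R .$$

Differences are misleading when the stencil straddles a kink. The following routine moves the stencil away from kinks by increasing $f$ minus a quadratic. Its arguments are a point, a gradient estimate, a radius and an error level.

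**Algorithm 1.** `Ascent`$(x,g,\rho,E)$

1. Set $h=\rho/\tau$, $M=8E/\rho^2$ and $z=x$. Let $\Phi(y)=f(y)-g^T(y-x)-M\|y-x\|^2$.
2. While some $u\in\pm\mathcal U$ satisfies $\Phi(z+hu)>\Phi(z)+Mh^2$, set $z\leftarrow z+hu$.
3. Return $(x',g',\rho',E')=\big(z,\ g+2M(z-x),\ \rho/(24nR),\ E/(24nR^2)\big)$.

**Algorithm 2.** Set $K=K_0$ and perform the following steps $k_{\max}=\lceil17n\ln(4/\varepsilon)\rceil$ times.

1. Change coordinates as in Section 3.1 and evaluate $f$ at the center $0$. Set $x=0$ and $F=\varepsilon/4$.
2. Call `Ascent`$(x,0,\rho_0,F)$. If it evaluates a point $y$ with $f(y)>f(x)+F$, interrupt it, set $x\leftarrow y$ and $F\leftarrow2F$, and repeat this step.
3. Call `Ascent` $p-1$ more times, each time on the output of the previous call. Denote the $p$ outputs by $(x_j,g_j,\rho_j,E_j)$.
4. If $g_p=0$, exit the loop. Otherwise set $K\leftarrow K\cap\{y:g_p^T(y-x_p)\le0\}$.

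Return the center with the smallest observed value of $f$.

### 3.3 Convergence Analysis

**Lemma 3.2.** *Suppose that $6\epsilon_f\le E'$, and that every point $y$ evaluated by* `Ascent` *with $\|y-x\|\le\rho$ satisfies*
$$f(y)\le f(x)+g^T(y-x)+2E.\tag{3.3}$$
*Then the routine makes at most $\tau^2/4$ moves, all its evaluations lie within distance $\rho$ of $x$, and $\|x'-x\|\le\rho/2$. Moreover,*
$$\phi(x'+hu)\le\phi(x')+hg'^Tu+E'\qquad\text{for all }u\in\pm\mathcal U,\tag{3.4}$$
*and (3.3) holds for the output $(x',g',\rho',E')$ on the whole ball of radius $\rho'$ about $x'$.*

*Proof.* By (3.3), $\Phi(y)-\Phi(x)\le2E-M\|y-x\|^2$. By induction, accepted points lie within distance $\rho/2$ of $x$, and trial points lie within distance $\rho$. Each move increases $\Phi$ by more than $Mh^2=8E/\tau^2=E'/3$, which bounds the number of moves.

At termination, $f(x'+hu)-f(x')\le hg'^Tu+2Mh^2$, and (3.4) follows from A.2. Since $\rho'=h/\sqrt n$, the last claim follows from (3.4), (3.1) and convexity. ∎

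**Theorem 3.3.** *Suppose that Assumptions A.1–A.2 hold and that*
$$\varepsilon\ge6144\,m^2n(96n)^p\,\epsilon_f.\tag{3.5}$$
*Then Algorithm 2 returns a point with $\phi(\hat x)-\phi^\star\le\varepsilon$ after $O(p\,m^5n^{3+1/p})$ evaluations.*

*Proof.* Consider one iteration. Since $F\ge\varepsilon/4$ and $E_p=F/(256m^2n(96n)^p)$, condition (3.5) gives $6\epsilon_f\le E_p$. Lemma 3.2 therefore applies to every call, up to the moment of an interruption.

An interruption requires $F<1+2\epsilon_f\le2$, so there are at most $m-1$ of them. Each moves $x$ by at most $\rho_0$. The $p$ completed calls stay within distance $\rho_0$ of the final $x$. Hence all evaluated points have norm at most $m\rho_0=1/4$.

The doubling rule maintains $f(x)\ge f(0)+F-\varepsilon/4$. A call changes $g$ by at most $8E/\rho$, and $E_j/\rho_j=F/(\rho_0R^j)$ with $R\ge2$. Thus $\|g_j\|\le16F/\rho_0$. Since no call decreases its function $\Phi$,
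$$f(x_p)\ge f(x)-\tfrac12\sum_{j=1}^{p-1}\|g_j\|\rho_j\ge f(0)+\tfrac23F-\tfrac\varepsilon4 .\tag{3.6}$$

Let $v$ be a subgradient of $\phi$ at $x_p$. By (3.4), $(v-g_p)^Tu_i\le E_p/(\sqrt n\rho_p)$ for all $i$. Using (3.2), we obtain for every $y\in K$
$$\phi(y)\ge\phi(x_p)+g_p^T(y-x_p)-\frac{2\sqrt n\,F}{\rho_0R^p}\ge\phi(x_p)+g_p^T(y-x_p)-\frac F4 .$$
Combining this with (3.6) and $2\epsilon_f\le F/3$ shows that
$$\phi(y)\ge\phi(0)-\varepsilon/4\qquad\text{for all }y\in K\text{ with }g_p^T(y-x_p)\ge0.\tag{3.7}$$

Let $x^\star$ be a minimizer and let $S=x^\star+\frac\varepsilon4(K_0-x^\star)$, so that $\phi\le\phi^\star+\varepsilon/4$ on $S$. Since $\|x_p\|\le1/4$, Lemma 3.1 applies to every cut. Because $0.94^{k_{\max}}<(\varepsilon/4)^n$, the polytope cannot contain $S$ after $k_{\max}$ cuts. So (3.7) applies to a point of $S$ at some iteration, and the center at that iteration has $\phi\le\phi^\star+\varepsilon/2$. The returned center is worse by at most $2\epsilon_f\le\varepsilon/2$.

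Finally, there are $O(nm)$ iterations, each with at most $m+p$ calls. A call uses $O(\tau^2|\mathcal U|)$ evaluations, where $\tau^2=O(m^2n^{1+1/p})$ and $|\mathcal U|\le2n+k_{\max}=O(nm)$. ∎

The method never uses the value of $\epsilon_f$, and no condition number appears in (3.5).

## 4. Lower Bound Analysis

In this section $n$ is sufficiently large, and
$$\ell=\ln n,\qquad\delta=\ell^4/n,\qquad Q=[-\ell,\ell]^n .$$
We work on $Q$ and rescale at the end. Given a method that uses fewer than $N$ evaluations, we may assume that it evaluates exactly $N$ distinct points $x_1,\dots,x_N$, one of which is its output.

### 4.1 From Uncertain Slopes to a Hard Function

We first show that a method fails if, at every point, the observed values leave the slope uncertain by $\delta$ in most directions.

**Lemma 4.1.** *Let $N\le e^{\ell^2/5}$, let $x_1,\dots,x_N\in Q$ and $f_1,\dots,f_N\ge-102$, and let $P$ be an orthogonal projector. Suppose that for each $t$ there are an affine function $w_t(x)=g_t^Tx-c_t$ and a subspace $U_t\subset\operatorname{range}(P)\cap x_t^\perp$ of dimension at least $0.6n$ such that*
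$$w_t(x_t)=f_t,\qquad\|g_t\|\le3\ell n^{3/2},\qquad c_t\ge\tfrac14\|Pg_t\|^2,\tag{4.1}$$
$$w_t(x_s)+u^Tx_s\le f_s+\eta\qquad\text{for all }s\text{ and all }u\in U_t\text{ with }\|u\|\le\delta.\tag{4.2}$$
*Then there is a convex, $4\ell n^{3/2}$-Lipschitz function $\phi$ on $\mathbb R^n$ such that, for all $t$,*
$$|\phi(x_t)-f_t|\le\eta\qquad\text{and}\qquad\phi(x_t)-\min_Q\phi\ge\ell^3/3 .$$

*Proof.* Let $P_t$ be the projector onto $U_t$. There is a vector $\xi$ such that, for all $s$ and $t$,
$$|\xi^TP_tx_s|\le\ell\|P_tx_s\|,\qquad|\xi^TPg_t|\le\ell\|Pg_t\|,\qquad P\xi\in Q,$$
$$\|P_t\xi\|^2\ge n/2,\qquad\|\xi\|^2\le2n .$$
Indeed, a standard Gaussian vector violates one of these conditions with probability at most $2(N^2+N+n)e^{-\ell^2/2}+(N+1)e^{-cn}<1$, where $c>0$ is an absolute constant. Define
$$\phi(x)=\max_t\Big\{w_t(x)+\frac\delta\ell\,\xi^TP_tx\Big\}.$$
The Lipschitz bound is immediate. Since $P_sx_s=0$, we have $\phi(x_s)\ge f_s$, and (4.2) gives $\phi(x_s)\le f_s+\eta$. Finally,
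$$\phi(-P\xi)\le\max_t\Big\{\ell\|Pg_t\|-\tfrac14\|Pg_t\|^2\Big\}-\frac{\delta n}{2\ell}\le\ell^2-\frac{\ell^3}2 .$$
Since $\phi(x_t)\ge-102$, the gap is at least $\ell^3/3$. ∎

To apply the lemma on $K_0$, we answer a request for the point $x_t/\ell$ with the value $4\varepsilon f_t/\ell^3$. If $\varepsilon\le n^{-2}$, the function $x\mapsto4\varepsilon\phi(\ell x)/\ell^3$ satisfies A.1. Let $f$ agree with this function at all points that were not evaluated. The output has an optimality gap larger than $\varepsilon$, so the method fails whenever
$$\varepsilon\le n^{-2}\qquad\text{and}\qquad\epsilon_f\ge4\varepsilon\eta/\ell^3.\tag{4.3}$$

**Corollary 4.2.** *If $\varepsilon\le n^{-2}$ and $\varepsilon\le n^2\epsilon_f/(2\ell^5)$, then $\mathcal N(n,\varepsilon,\epsilon_f)\ge\lfloor e^{\ell^2/5}\rfloor$.*

*Proof.* Answer with $f_t=\frac12\|x_t\|^2$. Let $w_t$ be the tangent plane of this quadratic at $x_t$, and take $P=I$ and $U_t=x_t^\perp$. Then (4.1) holds, and (4.2) holds with $\eta=\delta^2/2$. ∎

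The rest of this section reduces $\eta$ by almost a factor of $n$, for almost $n^4$ evaluations.

### 4.2 Specification of the Oracle

A differencing error of size $\delta$ at noise level $\delta^2/n$ corresponds to curvature of order $n$. A convex function cannot have such curvature everywhere while its slopes remain moderate. Our oracle creates it only where the method looks. It starts from a quadratic, raises it slowly by rank-one updates, and bends the convex hull of the earlier data by means of an entropy term. We describe the construction in terms of conjugate functions.

Define
$$r_j=\frac{2^{j+1}\ell^8}n,\qquad T_j=\frac{r_j^2}{\ell^2},\qquad\nu=\frac n{\ell^2},\qquad\sigma=\frac{16T_0}\nu=\frac{64\ell^{16}}{n^3},\qquad N=\Big\lfloor\frac{n^4}{\ell^{17}}\Big\rfloor .$$
Let $J$ be the smallest integer with $r_J\ge n^2$, so that $J+1\le5\ell$.

Consider a random label $Y_0$ and a random position $X\in\mathbb R^n$, each with finitely many values. For $1\le j\le J$, let $Y_j=X+r_jZ_j$, where the $Z_j$ are standard Gaussian and independent of $(Y_0,X)$. We couple them so that $Y_{j+1}$ is obtained from $Y_j$ by adding independent noise. Define
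$$\mathcal I=T_0H(Y_0)+\sum_{j=1}^JT_j\,I(X;Y_j),$$
where $H$ is entropy and $I$ is mutual information.

We write $D$ for relative entropy and use the following standard facts [10]. The quantity $\mathcal I$ is concave in the law of $(Y_0,X)$. If $Y_j$ has law $\mu$, then for any Gaussian mixture $\mu'$,
$$I(X;Y_j)=\mathbb E\,D\big(\mathsf N(X,r_j^2I)\,\|\,\mu'\big)-D(\mu\|\mu').\tag{4.4}$$
The same identity holds for $H(Y_0)$, with point masses in place of Gaussians. We also use the Donsker–Varadhan inequality $\mathbb E_{\mu'}G\le D(\mu'\|\mu)+\ln\mathbb E_\mu e^G$.

Before the $t$-th evaluation, the oracle holds pairs $(y_s,b_s)\in\mathbb R^n\times\mathbb R$ for $0\le s<t$, and a matrix $B_t\succeq I$. Initially, $(y_0,b_0)=(0,-100)$ and $B_1=I$. We write $\|y\|_t^2=y^TB_ty$ and $q_t(y)=\frac12\|y\|_t^2$.

A *mixture at time $t$* consists of a probability vector $\pi$ on the labels $0,\dots,t$ and a point $y$ with $\|y\|\le n^2$. A label $s<t$ has position $y_s$, and the *free* label $t$ has position $y$. The mixture determines $\mathcal I$ and the affine function
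$$A_{\pi,y}(g)=\sum_{s<t}\pi_s(g^Ty_s-b_s)+\pi_t\big(g^Ty-q_t(y)+T_0\ln\nu\big)+\mathcal I,\tag{4.5}$$
whose slope is the mean position. Let
$$\psi_t(g)=\max_{\pi,y}A_{\pi,y}(g).$$
The maximum is attained, by continuity and compactness.

**Algorithm 3.** Response to the point $x_t\in Q$.

1. Let $\Theta_t=\max\{\psi_t,A_1,\dots,A_{t-1}\}$. Return
$$f_t=\max_g\Big\{g^Tx_t-\Theta_t(g)-\frac{\|g\|^2}{2n}\Big\},$$
and let $g_t$ be the maximizer.
2. Choose a mixture $(\pi^t,y_t)$ that attains $\psi_t(g_t)$ and whose affine function $A_t$ satisfies
$$f_t=\max_g\Big\{g^Tx_t-\max_{s\le t}A_s(g)-\frac{\|g\|^2}{2n}\Big\}.\tag{4.6}$$
Let $\omega_t=\pi^t_t$ be the weight of its free label.
3. If $\|y_t\|_t\ge1$, set
$$b_t=q_t(y_t),\qquad B_{t+1}=B_t+\sigma\,\frac{B_ty_ty_t^TB_t}{y_t^TB_ty_t}.$$
Otherwise, set $b_t=q_t(y_t)+1$ and $B_{t+1}=B_t$, and say that the update is *skipped*.

### 4.3 Consistency of the Oracle

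**Lemma 4.3.** *Replace masses $\alpha$ and $\beta$ at positions $y$ and $y'$ by a single mass at their weighted mean, and let $\gamma=\alpha\beta/(\alpha+\beta)$. Then $\sum_{j\ge1}T_jI(X;Y_j)$ decreases by at most $\frac\gamma4\|y-y'\|^2$. Consequently, if both masses are charged the cost $q_t$, this sum minus the cost increases by at least $\frac\gamma4\|y-y'\|_t^2$.*

*Proof.* Let $\mu'$ be the density of $Y_j$ after the replacement. Since it is a Gaussian mixture, $\ln\mu'(z)+\|z\|^2/(2r_j^2)$ is convex. Hence $D(\mathsf N(z,r_j^2I)\|\mu')-\|z\|^2/(2r_j^2)$ is concave in $z$. By (4.4), $I(X;Y_j)$ decreases by at most $\gamma\|y-y'\|^2/(2r_j^2)$.

The first claim follows because $J/(2\ell^2)\le1/4$. The second follows because the cost decreases by exactly $\frac\gamma2\|y-y'\|_t^2$, and $B_t\succeq I$. ∎

We can now verify that Step 2 is well defined. Take a convex combination of two mixtures that are optimal at $g_t$, and merge their free positions. By concavity and Lemma 4.3, the result is optimal, and its slope is the same convex combination of the two slopes. The slopes of the optimal mixtures thus form a compact convex set, which must equal $\partial\psi_t(g_t)$.

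The vector $x_t-g_t/n$ belongs to $\partial\Theta_t(g_t)$. It is therefore a convex combination of slopes of active functions $A_s$ and, if $\psi_t$ is active, of the slope of one optimal mixture. We choose that mixture, or any optimal mixture if $\psi_t$ is inactive. Then $\max_{s\le t}A_s$ agrees with $\Theta_t$ at $g_t$ and has the subgradient $x_t-g_t/n$ there, which gives (4.6).

The next lemma shows that the small increase in $B_t$ compensates for the entropy gained by adding a label.

**Lemma 4.4.** *For all $t$ and $g$, we have $\psi_{t+1}(g)\le\psi_t(g)+n^{-10}$.*

*Proof.* Take a mixture at time $t+1$ with weight $\alpha$ on label $t$, and weight $\beta$ on the free label, at position $y$. Merge these two labels into the free label of a mixture at time $t$. If $\alpha\beta=0$, the value does not decrease. Otherwise the entropy decreases by at most $\alpha\ln(e(\alpha+\beta)/\alpha)$. By Lemma 4.3, the value increases by at least $G-L$, where
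$$G=\alpha\big(b_t-q_t(y_t)\big)+\beta(q_{t+1}-q_t)(y)+\frac{\alpha\beta\|y-y_t\|_t^2}{4(\alpha+\beta)},\qquad L=T_0\,\alpha\ln\frac{e(\alpha+\beta)}{\nu\alpha}.$$
All three terms of $G$ are nonnegative. If $\alpha\ge\beta$ then $L\le0$, so we assume that $\alpha<\beta$.

**Case 1.** The update was not skipped and $\|y-y_t\|_t\le1/2$. Then $y^TB_ty_t/\|y_t\|_t\ge1/2$, so $G\ge\beta\sigma/8=2T_0\beta/\nu$. The inequality $\ln z\le z/e$ gives $L\le2T_0\beta/\nu$.

**Case 2.** Otherwise, $G\ge\alpha/32$ and $L\le T_0\alpha\ln(e/\alpha)$. Minimizing over $\alpha$ gives
$$G-L\ge-T_0e^{-1/(32T_0)}\ge-n^{-10}.\qquad∎$$

We also need to know that skipped updates carry negligible weight.

**Lemma 4.5.** *If update $t$ is skipped, then $\omega_t<n^{-4}$.*

*Proof.* Write $y=y_t$ and $\omega=\omega_t$. Suppose that $\|y\|_t<1$ and $\omega\ge n^{-4}$. Transfer half of the free mass to label $0$, and move the other half to position $2y$. The slope is unchanged, and the cost decreases by $\omega(50-q_t(y))\ge49\omega$. We show that the other terms of (4.5) lose less than this, contradicting optimality.

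Let $V$ be the indicator that the original label is free, so that $H(V)\le\omega\ln(e/\omega)$. By concavity, the label entropy decreases by at most $H(V)$. The terms involving $T_0$ therefore lose at most $T_0\omega\ln(e\nu/\omega)\le\omega$.

Fix $j\ge1$. Let $Y$ and $Y'$ denote $Y_j$ before and after the change, and let $a=\|y\|/r_j$. By the chain rule, the mutual information decreases by at most $H(V|Y')-H(V|Y)$. We claim that
$$H(V|Y')-H(V|Y)\le\omega a^2\big(\ln(1/\omega)+2\big).\tag{4.7}$$
For $a\ge1$, this follows from the bound on $H(V)$.

For $a<1$, let $G(z)=-\ln\Pr(V=1\mid Y=z)\ge0$, and let $\Lambda$ be the likelihood ratio of $Y'$ to $Y$ given $V=1$. We bound $H(V|Y')$ by the cross entropy with respect to the original posterior. Since $Y$ and $Y'$ have the same law given $V=0$, the left side of (4.7) is at most
$$\omega\,\mathbb E\big[G(Y)(\Lambda(Y)-1)\mid V=1\big].$$
Given $V=1$, we have $\Lambda(Y)=e^{-a^2/2}\cosh(aZ)$ for a standard normal $Z$. Thus $\mathbb E(\Lambda-1)^2=\cosh(a^2)-1\le a^4$. Under the same conditioning $\mathbb Ee^{G}=1/\omega$, so Markov's inequality gives $(\mathbb EG^2)^{1/2}\le\ln(1/\omega)+2$. The Cauchy–Schwarz inequality now proves (4.7).

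Multiplying (4.7) by $T_j$ and summing over $j$ gives a loss of at most $J\omega(4\ell+2)/\ell^2\le25\omega$. The total loss is at most $26\omega<49\omega$. ∎

### 4.4 Uncertainty in the Slopes

Suppose now that all $N$ evaluations have been made. For probability vectors $\pi,\pi'$ on $\{0,\dots,N\}$, let
$$\bar y(\pi)=\sum_s\pi_sy_s,\qquad\mathcal D(\pi'\|\pi)=\sum_{j=0}^JT_jD_j,$$
where $D_j$ is the relative entropy of the law of $Y_j$ under $\pi'$ with respect to its law under $\pi$. The next lemma is the source of the factor $n$.

**Lemma 4.6.** *For every $\pi$ with full support there is a subspace $U$ of codimension at most $n/10+1$ such that*
$$u^T\bar y(\pi')\le\frac{\mathcal D(\pi'\|\pi)}\ell+\frac{150\,\ell^{14}}{n^3}$$
*for all $\pi'$ and all $u\in U$ with $\|u\|\le\delta$.*

*Proof.* Unmarked expectations are under $\pi$. Let $\hat X_j=\mathbb E[X|Y_j]$ for $j\le J$, let $\hat X_{J+1}=\bar y(\pi)$, and let $\Delta_j=\hat X_j-\hat X_{j+1}$. Since $\hat X_0=X$, we have $X=\bar y(\pi)+\sum_{j=0}^J\Delta_j$. We first show that
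$$\mathbb E\exp\big(\|\Delta_j\|/(\ell r_j)\big)\le2.\tag{4.8}$$

For $j=J$, this holds because $\|\Delta_J\|\le2n^2\le2r_J$. For $j<J$, let $\tilde X$ be the point $y_s$ nearest to $Y_{j+1}$. Expanding $\|Y_{j+1}-\tilde X\|^2\le\|Y_{j+1}-X\|^2$ gives $\|X-\tilde X\|\le4r_j\Gamma$. Here, conditionally on $X$, the variable $\Gamma$ is the maximum of $0$ and at most $N$ standard normal variables. In particular, $\mathbb Ee^{\sqrt\ell\,\Gamma}\le(N+1)e^{\ell/2}\le e^{4.5\ell}$. By the Markov property,
$$\Delta_j=\mathbb E[X-\tilde X\mid Y_j,Y_{j+1}]-\mathbb E[X-\tilde X\mid Y_{j+1}].$$
Jensen's inequality bounds the left side of (4.8) by $\mathbb Ee^{8\Gamma/\ell}\le e^{36/\sqrt\ell}\le2$.

Let $\lambda_j=T_j/\ell$. The vector $\Delta_j$ is a function of $(Y_j,\dots,Y_J)$, and the relative entropy between the two laws of this tuple is $D_j$. We apply the Donsker–Varadhan inequality, using $\mathbb E\Delta_j=0$ and $e^z\le1+z+\frac12z^2e^{|z|}$. For $\|u\|\le\delta$, this gives
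$$\mathbb E_{\pi'}u^T\Delta_j\le\lambda_jD_j+u^TM_ju,\qquad M_j=\frac1{2\lambda_j}\mathbb E\big[\Delta_j\Delta_j^Te^{\delta\|\Delta_j\|/\lambda_j}\big].\tag{4.9}$$

Our choice of $r_0$ ensures that $\delta/\lambda_j\le1/(2\ell r_j)$. Since $z^2e^{z/2}\le3e^z$ for $z\ge0$, (4.8) yields $\operatorname{tr}M_j\le3\ell^5$. The positive semidefinite matrix $\sum_jM_j$ thus has trace at most $15\ell^6$, and at most $n/10$ of its eigenvalues exceed $150\ell^6/n$. Let $U$ be the orthogonal complement of the corresponding eigenvectors and of $\bar y(\pi)$. Summing (4.9) over $j$ completes the proof. ∎

The functions $A_s$ record the answers already given. We show that at any $g$, all but a few of them are controlled by Lemma 4.6.

**Lemma 4.7.** *For every $t\le N$ and every $g$, there is a subspace $U$ of codimension at most $n/5$ such that*
$$\max_{s\le N}A_s(g+u)\le\Theta_t(g)+\frac{160\,\ell^{14}}{n^3}\qquad\text{for all }u\in U\text{ with }\|u\|\le\delta .$$

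*Proof.* Let $\pi$ maximize
$$\Psi(\pi)=\sum_{s=0}^N\pi_s(g^Ty_s-b_s)+\mathcal I$$
over probability vectors. By Lemma 4.4,
$$\Psi(\pi)\le\psi_{N+1}(g)\le\Theta_t(g)+n^{-6},\qquad\max_{s\le N}A_s(g)\le\Theta_t(g)+n^{-6}.\tag{4.10}$$

The vector $\pi$ has full support, because entropy has infinite slope at zero and the other terms are concave. By (4.4), we can write $\Psi(\pi')=\sum_s\pi'_sv_s-\mathcal D(\pi'\|\pi)$, with numbers $v_s$ that do not depend on $\pi'$. Since $\mathcal D$ vanishes to second order at $\pi$, optimality forces all the $v_s$ to be equal. Hence $\Psi(\pi')=\Psi(\pi)-\mathcal D(\pi'\|\pi)$. Extending $\pi^s$ by zeros and comparing with (4.5), we obtain
$$A_s(g)=\Psi(\pi)-\mathcal D(\pi^s\|\pi)+\omega_s\big(T_0\ln\nu+b_s-q_s(y_s)\big).\tag{4.11}$$

Call $s$ *exceptional* if $\omega_s\ge n^{-4}$ and $D(\pi^s\|\pi)\le\omega_s(\ln\nu+2)$.

Suppose that $s$ is not exceptional. If $\omega_s<n^{-4}$, the last term in (4.11) is at most $2n^{-4}$. Otherwise $b_s=q_s(y_s)$ by Lemma 4.5. That term is then at most $(1-1/\ell)\mathcal D(\pi^s\|\pi)$, because $\ln\nu\le(1-1/\ell)(\ln\nu+2)$. In both cases, for $u$ as in Lemma 4.6,
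$$A_s(g+u)=A_s(g)+u^T\bar y(\pi^s)\le\Psi(\pi)+2n^{-4}+150\ell^{14}/n^3.\tag{4.12}$$

We now count the exceptional indices. Let $W_s=\sum_{i\ge s}\pi_i$. Every term in
$$D(\pi^s\|\pi)=\sum_i\big(\pi^s_i\ln(\pi^s_i/\pi_i)-\pi^s_i+\pi_i\big)$$
is nonnegative, and $\pi^s_i=0$ for $i>s$. Keeping only the terms with $i\ge s$ gives
$$D(\pi^s\|\pi)\ge\omega_s\ln(\omega_s/\pi_s)-\omega_s+W_s .$$
For exceptional $s$, it follows that
$$0<W_s\le\omega_s\ln\frac{e^3\nu\pi_s}{\omega_s}\le e^2\nu\pi_s .$$
Therefore $W_s\ge\pi_s>\omega_s/(e^3\nu)\ge n^{-5}$, and
$$W_{s+1}=W_s-\pi_s\le\Big(1-\frac1{e^2\nu}\Big)W_s .$$
The sequence $W_s$ is nonincreasing and bounded by $1$. Hence there are at most $1+5e^2\nu\ell\le40n/\ell$ exceptional indices.

Let $U$ consist of the vectors in the subspace of Lemma 4.6 that are orthogonal to $\bar y(\pi^s)$ for every exceptional $s$. Its codimension is at most $n/5$, and $A_s(g+u)=A_s(g)$ for exceptional $s$. The result follows from (4.10) and (4.12). ∎

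### 4.5 The Quartic Bound

**Theorem 4.8.** *For all sufficiently large $n$, if $\varepsilon\le n^{-2}$ and $\varepsilon\le n^3\epsilon_f/(800\ln^{11}n)$, then*
$$\mathcal N(n,\varepsilon,\epsilon_f)\ge\lfloor n^4/\ln^{17}n\rfloor .$$

*Proof.* We answer the method by Algorithm 3 and verify the hypotheses of Lemma 4.1 with
$$c_t=\Theta_t(g_t)+\frac{\|g_t\|^2}{2n},\qquad\eta=\frac{200\,\ell^{14}}{n^3}.$$
By construction, $w_t(x_t)=f_t$.

At time $1$, Lemma 4.3 gives $\sum_{j\ge1}T_jI(X;Y_j)\le\pi_1q_1(y)$. Thus $\psi_1(0)\le100+T_0\ln(2\nu)\le101$, and Lemma 4.4 gives $f_t\ge-\Theta_t(0)\ge-102$. The mixture concentrated on label $0$ shows that $\Theta_t\ge100$. Hence
$$-102\le\ell\sqrt n\,\|g_t\|-100-\frac{\|g_t\|^2}{2n},$$
which implies $\|g_t\|\le3\ell n^{3/2}$.

An update that is not skipped multiplies $\det B_t$ by $1+\sigma$, so
$$\ln\det B_{N+1}\le N\sigma\le64n/\ell .$$
Since $B_{N+1}\succeq I$, at most $n/10$ of its eigenvalues exceed $2$. Let $P$ be the projector onto the span of the remaining eigenvectors. Consider the mixture concentrated on the free label at $y=Pg_t/2$. Because $B_t\preceq B_{N+1}$,
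$$c_t\ge\psi_t(g_t)\ge g_t^Ty-\|y\|^2=\tfrac14\|Pg_t\|^2 .$$
This establishes (4.1).

Apply Lemma 4.7 with $g=g_t$. Let $U_t$ be the intersection of the resulting subspace with $\operatorname{range}(P)$, $x_t^\perp$ and $g_t^\perp$. Its dimension is at least $0.7n-2\ge0.6n$. For $u\in U_t$ with $\|u\|\le\delta$, and for any $s$, equation (4.6) gives
$$
\begin{aligned}
f_s&\ge(g_t+u)^Tx_s-\max_{i\le N}A_i(g_t+u)-\frac{\|g_t\|^2+\delta^2}{2n}\\
&\ge w_t(x_s)+u^Tx_s-\eta .
\end{aligned}
$$
This is (4.2). The theorem now follows from Lemma 4.1 and (4.3). ∎

The lower bound persists for smooth, strongly convex objectives. Let $G=4\ell n^{3/2}$. Convolve the function of Lemma 4.1 with a Gaussian of standard deviation $\eta/(G\sqrt n)$, and add $\eta\|x\|^2/(\ell^2n)$. The values on $Q$ change by at most $2\eta$. The result is infinitely differentiable and strongly convex, with condition number at most $1+G^2\ell^2n^{3/2}/(2\eta^2)\le n^{11}$. Theorem 4.8 therefore holds for such functions, with $2400$ in place of $800$.

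## 5. Final Remarks

We have shown that bounded noise raises the deterministic cost of convex minimization from $n^2$ to $n^4$ evaluations, up to logarithmic factors, throughout the range of accuracies between $n^2\epsilon_f$ and $n^3\epsilon_f$. In this range, finite differences in an adaptive metric are optimal among deterministic methods. Interpolation models and direct search cannot improve the exponent.

The results concern worst-case bounded noise, and they are asymptotic. We have not optimized the constants or the logarithmic factors, which are too large to predict behavior in moderate dimensions. The lower bounds do not apply to randomized methods, and the upper bounds do not concern BFGS updating itself.

Theorem 3.3 suggests that the exponent may continue to fall in steps, taking the value $3+1/p$ for $p+1<\theta<p+2$. We have proved this for $p=1$. For $p\ge2$ we have proved only the upper bound.
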